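# THE SHARP GAUSSIAN RECOVERY THRESHOLD OF A SHRINKAGE-INDUCED PENALTY AT SUBLINEAR SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shrinkage mapping induces a penalty function, usually nonconvex, and in experiments some of these penalties need far fewer measurements than the $\ell^1$ norm. We determine how many fewer for global minimization with Gaussian measurements. The signal is a prescribed $k$-sparse vector $x\in\mathbb R^n$, with $k\to\infty$, $k/n\to0$ and $\|x\|_2^2=O(k)$. For every fixed continuous shrinkage $s$ with $s(b)/b$ nondecreasing, and for every $\ell^p$ penalty with $0<p\le1$, recovery has a sharp threshold at $(2k_G+o(k))\log(n/k)$ measurements. The effective sparsity $k_G$ is an explicit ratio comparing the bias of the proximal mappings with their thresholds. We deduce the exact worst-signal constant for $\ell^p$ minimization. For signals whose nonzero entries share one large magnitude, we show that bounded penalties, including that of smooth hard thresholding, are optimal to leading order among these shrinkages with a given threshold.

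***Index Terms***— Compressive sensing, shrinkage, nonconvex optimization, phase transitions, proximal mappings

## 1. INTRODUCTION

A sparse signal $x\in\mathbb R^n$ is commonly recovered from $m$ linear measurements by solving
$$\min_z G(z)\quad\text{subject to}\quad Az=Ax, \tag{1}$$
where $G(z)=\sum_i g(z_i)$. Many algorithms access $G$ only through its proximal mappings
$$S^t(x)\in\arg\min_z\ G(z)+\tfrac1{2t}\|z-x\|^2 . \tag{2}$$
(Unmarked norms are Euclidean.) For the $\ell^1$ norm, $S^t$ is soft thresholding, and the performance of (1) is known precisely. If $A$ is Gaussian and $x$ has $k\ll n$ nonzero entries, then about $2k\log(n/k)$ measurements are necessary and sufficient [1].

Chartrand [2] proposed choosing the shrinkage first and letting it determine the penalty. His examples vanish on $[0,\lambda]$, and for $b>\lambda$ they are
$$s_p(b)=b-\lambda^{2-p}b^{p-1}\quad(p\le1),\qquad s_{\rm SH}(b)=b\,e^{-\alpha/(e^{b-\lambda}-1)^2}. \tag{3}$$
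In his MRI experiment, the number of radial lines required fell from 18 with $\ell^1$ to 10 with $\ell^{1/2}$, 9 with $s_{-1/2}$, and 6 with $s_{\rm SH}$. He suggested that slow growth of the penalty is beneficial. This leaves two questions: how many measurements does a given shrinkage need, and which shrinkage is best?

We study both for Gaussian measurements of very sparse signals. Let $\tau(t)$ be the threshold of $S^t$, that is, the largest scalar input for which $0$ is a minimizer in (2). Define the *effective sparsity*
$$k_G(x)=\sup_{T>0}\ \frac{\displaystyle\int_0^T\|x-S^t(x)\|^2\,t^{-2}\,dt}{\displaystyle\int_0^T\tau(t)^2\,t^{-2}\,dt}. \tag{4}$$
Under the assumptions of Sec. 2, we prove that the $\ell^1$ law holds for nonconvex penalties once $k$ is replaced by $k_G(x)$. In Sec. 3 we use this formula to compare shrinkages on signals of constant magnitude.

### 1.1. Relation to Prior Work

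The advantage of $\ell^p$ minimization was observed in [3]. For simultaneous recovery of all $k$-sparse signals, $C_1(p)k+pC_2(p)k\log(n/k)$ Gaussian measurements suffice [4], and order $pk\log(n/k)$ are necessary [5]. Sufficient conditions for shrinkage-induced penalties appear in [6]. For $k$ proportional to $n$, bounds on $\ell^p$ thresholds are given in [7, 8], and [9] compares $\ell^p$ with $\ell^1$ through message passing and the replica method. These works do not give matching rigorous constants for the global minimizer of a nonconvex penalty.

Our proof borrows several devices. Applying a union bound to every initial segment of a sequence is standard for the generalized random energy model [10]. Our construction of competing solutions is a damped form of the greedy encoder in [11], completed by a quotient property as in [12, 13]. The division into spread and nearly sparse vectors is from [14]. The main new step shows that, to leading order, no competing solution is cheaper than the greedy one.

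## 2. EFFECTIVE SPARSITY AND THE RECOVERY THRESHOLD

Call an even function $g$ with $g(0)=0$ *admissible* if

- $g(\sqrt u)$ is nondecreasing and concave in $u\ge0$, and
- $g(b)\sim c_0b^\gamma$ as $b\downarrow0$, for some $c_0>0$ and $\gamma\in(0,1]$.

This includes $|b|^p$ for $0<p\le1$.

Following [2], a *shrinkage* is a continuous function $s$ on $[0,\infty)$ that vanishes on $[0,\lambda]$ for some $\lambda>0$, increases strictly thereafter, and satisfies $s(b)\le b$. We call it *regular* if $s(b)/b$ is nondecreasing. All the shrinkages (3) are regular. By [2, Thm. 1] and its proof, $s$ is the proximal mapping with step $\lambda$ of the penalty determined by
$$g(0)=0,\qquad \lambda g'(s(b))=b-s(b)\quad(b>\lambda). \tag{5}$$
Thus $g'(0+)=1$, and $\lambda g'(s(b))/s(b)=b/s(b)-1$ is nonincreasing. Hence every regular shrinkage induces an admissible penalty. The penalty need not be concave.

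Throughout, $g$ is fixed, $k\to\infty$ and $k/n\to0$. The entries of $\sqrt m\,A$ are independent copies of a fixed variable $X$ with variance one and $\mathbb Ee^{tX}\le e^{t^2/2}$ for all real $t$. Standard Gaussians and random signs both qualify. "With high probability" (w.h.p.) means with probability tending to one.

**Theorem 1.** *Let $g$ be admissible and $\varepsilon>0$. Let $x$ be any deterministic sequence of signals with $k$ nonzero entries and $\|x\|^2=O(k)$. Then $k_G(x)=O(k)$, and for $m=O(k\log(n/k))$ the following hold.*

*(a) If $m\ge2(k_G(x)+\varepsilon k)\log(n/k)$, then w.h.p. $x$ is the unique solution of (1). Moreover, for a constant $C$, w.h.p.*
$$\|z-x\|\le C\|A(z-x)\|$$
*for all $z$ with $G(z)\le G(x)$ and $\|A(z-x)\|\le\sqrt{\varepsilon k}$.*

*(b) If $A$ is Gaussian and $m\le2(k_G(x)-\varepsilon k)\log(n/k)$, then w.h.p. some $z$ satisfies $Az=Ax$ and $G(z)<G(x)$.*

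The inequality in (a) gives robustness to noise at the same threshold. Suppose the data $y$ are within $\eta\le\sqrt{\varepsilon k}/2$ of $Ax$. Then any minimizer of $G(z)$ subject to $\|Az-y\|\le\eta$ is within $2C\eta$ of $x$.

Behind Thm. 1 is an exact price for cancelling a perturbation of the signal by using columns outside its support. For $v,R\ge0$ and $K>0$, define
$$\mu(v)=\sup_{b>0}\frac{bv-b^2/2}{g(b)},\qquad \Psi(v)=\int_0^v\frac{u\,du}{\mu(u)},\qquad F_K(R)=K\Psi\Big(\frac R{\sqrt K}\Big). \tag{6}$$
Zero minimizes $g(b)+(b-v)^2/(2t)$ exactly when $t\ge\mu(v)$, so $\mu$ is the inverse function of $\tau$.

**Theorem 2.** *Let $g$ be admissible and let $I$ be a prescribed set of $k$ indices. Suppose $K=m/(2\log(n/k))$ satisfies $K\asymp k$. Fix $V,\varepsilon>0$.*

*(a) W.h.p., every $h\in\mathbb R^n$ with $\|h_I\|\le V\sqrt K$ satisfies*
$$G(h_{I^c})\ge(1-\varepsilon)F_K(\|h_I\|)-F_K(\|Ah\|).$$

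*(b) If $A$ is Gaussian, then any prescribed $h_I$ with $\|h_I\|\le V\sqrt K$ extends w.h.p. to a vector $h$ with*
$$Ah=0,\qquad G(h_{I^c})\le(1+\varepsilon)F_K(\|h_I\|).$$

The two theorems are linked by the following fact. With $I=\operatorname{supp}x$, a positive number $K$ satisfies $K\ge k_G(x)$ if and only if
$$G(x)-G(x+h)\le F_K(\|h\|)\quad\text{for all $h$ supported on $I$}. \tag{7}$$
The proofs are in the Appendix.

### 2.1. Examples

For soft thresholding, $\tau(t)=t$ and $\|x-S^t(x)\|^2=\sum_i\min(x_i^2,t^2)$. Hence $k_G=k$, which is the classical law.

Next suppose $G$ satisfies the triangle inequality, as it does when $b-s(b)$ is nonincreasing for $b\ge\lambda$ [2]. Let $z=S^t(x)$. Comparing $z_i$ with $z_i+b$ in (2) gives $(x_i-z_i)b-b^2/2\le tg(b)$ for all $b$. Thus $|x_i-z_i|\le\tau(t)$, and so $k_G(x)\le k$. To leading order, no such penalty is worse than $\ell^1$ on any signal covered by Thm. 1.

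For $g(b)=|b|^p$ with $0<p<1$, the supremum in (6) is attained at $b=\frac{2-2p}{2-p}v$. This gives
$$\Psi(v)=B_pv^p,\qquad B_p=\frac{2-p}{p}\Big(\frac{2-p}{2-2p}\Big)^{1-p}.$$
The right side of (7) is then $B_pK^{1-p/2}\|h\|^p$. The left side is at most $\|h\|_p^p\le k^{1-p/2}\|h\|^p$. Equality holds when $h=-x$ and the nonzero entries of $x$ have equal magnitude. Therefore
$$\max_x k_G(x)=c_pk,\qquad c_p=B_p^{-2/(2-p)}. \tag{8}$$
By homogeneity, no bound on $\|x\|$ is needed here. So $(2c_p+o(1))k\log(n/k)$ Gaussian measurements suffice for any prescribed $k$-sparse signal, and the constant cannot be lowered.

| $p$ | 1 | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|---|
| $2c_p$ | 2 | 1.02 | 0.612 | 0.353 | 0.190 | 0.086 |

## 3. CHOOSING A SHRINKAGE

Let all nonzero entries of $x$ have magnitude $a$. Then $\kappa(a)=2k_G(x)/k$ does not depend on $k$. For fixed $a$, the Gaussian threshold is $(\kappa(a)+o(1))k\log(n/k)$.

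**Theorem 3.** *Let $g$ be induced by a regular shrinkage $s$ with threshold $\lambda$.*

*(a) As $a\to\infty$,*
$$\kappa(a)\sim\begin{cases}2c_p& \text{if } s=s_p,\ 0<p<1,\\ 2/\log(a/\lambda)&\text{if } s=s_0,\\ 1/\log(a/\lambda)&\text{if $g$ is bounded.}\end{cases}$$
*The last case includes $s_{\rm SH}$ and every $s_p$ with $p<0$.*

*(b) For every regular $s$ and every $a\ge\lambda$,*
$$\kappa(a)\ge 2\big(1+\sqrt{1+2\log(a/\lambda)}\big)^{-2}.$$

*(c) If $s(b)=b$ for $b\ge a$, then $\kappa(a)$ is at least its value for the admissible penalty $g_H(b)=\big(\lambda^2-(\lambda-|b|)_+^2\big)/(2\lambda)$.*

Part (a) makes the benefit of slow growth precise. A positive power saves only a constant factor, whereas the saving from a bounded penalty grows without limit in $a/\lambda$. The bound in (b) is asymptotic to $1/\log(a/\lambda)$. Thus no regular shrinkage with threshold $\lambda$ improves on $s_{\rm SH}$ to leading order, even if it is tuned to $a$.

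The proximal mapping of $g_H$ with step $\lambda$ is hard thresholding, apart from ties at $\pm\lambda$. Part (c) therefore supports the decision in [2] to approximate hard thresholding closely.

## 4. CONCLUSIONS

For Gaussian measurements and sublinear sparsity, the number of measurements that an admissible penalty needs can be read from its proximal mappings through (4). The formula treats each signal of bounded mean square individually. It gives the sharp constant for $\ell^p$, and it identifies bounded penalties as asymptotically best for large entries of equal magnitude.

These results concern global minimizers and matrices with independent entries. We do not show that a particular algorithm finds the minimizer. We also do not treat the radial Fourier sampling or the gradient operator used in the experiment of [2].

## 5. APPENDIX

We begin with the deterministic facts.

**Lemma 1.** *Let $g$ be admissible and $\theta\ge1$.*

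*(i) We have $\theta\mu(v)\le\mu(\theta v)\le\theta^2\mu(v)$. The function $\Psi$ is increasing, concave and unbounded, and $F_{\theta K}\ge\sqrt\theta F_K$.*

*(ii) On bounded intervals, $g(v)\asymp\Psi(v)\asymp v^\gamma$. For all $v>0$, we have $g(v)\le C(v^\gamma+v^2)$ and $\Psi'(v)\le2g(v)/v$. If $\gamma=1$, then $\Psi'\le c_0$.*

*(iii) Condition (7) is equivalent to $K\ge k_G(x)$. If $\|x\|^2=O(k)$, then $k_G(x)=O(k)$.*

*Proof.* Since $g$ is nondecreasing, the supremum in (6) may be restricted to $b\le v$. Hence $\mu(v)\asymp v^{2-\gamma}$ and $\Psi(v)\asymp v^\gamma$ on bounded intervals. The function $\mu$ is convex with $\mu(0)=0$, which gives the first inequality in (i). Replacing $b$ by $\theta b$ gives the second. So $\Psi'(v)=v/\mu(v)$ is nonincreasing, and it is at least $c/v$ for $v\ge1$. The rest of (i) follows.

Concavity of $g(\sqrt u)$ makes $g(v)/v^2$ nonincreasing, which gives the growth bound on $g$. Taking $b=v$ or $b\to0$ in (6) gives the two bounds on $\Psi'$.

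For (iii), note that $\Psi(\sqrt u)$ is concave in $u$, with derivative $1/(2\mu(\sqrt u))$. Writing it as the infimum of its tangents gives
$$F_K(R)=\inf_{v>0}\Big[KD(v)+\frac{R^2}{2\mu(v)}\Big],\qquad D(v)=\Psi(v)-\frac{v^2}{2\mu(v)}.$$
So (7) says that for every $v>0$, with $T=\mu(v)$,
$$G(x)-\min_z\Big[G(z)+\frac{\|z-x\|^2}{2T}\Big]\le KD(v).$$
The minimum is concave in $1/T$, has supergradient $\|x-S^T(x)\|^2/2$, and tends to $G(x)$ as $T\to0$. The left side is therefore half the numerator of (4), however ties in (2) are resolved. Also $D(0+)=0$ and $D'=v^2\mu'/(2\mu^2)$ almost everywhere, so $D(v)$ is half the denominator. This proves the equivalence.

To verify (7), we may assume that each $x_i+h_i$ lies between $0$ and $x_i$. Then $\|h\|=O(\sqrt k)$. Since $g'(b)\le2g(b)/b\le C(b^{\gamma-1}+b)$, the left side of (7) is at most
$$C(\|h\|_\gamma^\gamma+\|x\|\|h\|)\le C'k^{1-\gamma/2}\|h\|^\gamma.$$
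For $K\ge k$, the right side is at least $cK^{1-\gamma/2}\|h\|^\gamma$. So (7) holds when $K$ is a large multiple of $k$. □

Next come the properties of the matrix, in the setting of Thm. 2. Let $\Sigma_M$ be the set of vectors with at most $MK$ nonzero entries outside $I$.

**Lemma 2.** *For each fixed choice of the parameters, the following hold w.h.p.*

*(i) Given $\delta>0$, there is a constant $M_0>0$ with $\big|\|Ah\|-\|h\|\big|\le\delta\|h\|$ on $\Sigma_{M_0}$.*

*(ii) Given $M>0$, there is a constant $C_M\ge1$ with $\|h\|/C_M\le\|Ah\|\le C_M\|h\|$ on $\Sigma_M$.*

*(iii) Let $\delta>0$, $L\ge1$, and integers $d_1,\dots,d_L\asymp K$ be given. Consider disjoint sets $J_i\subset I^c$ with $|J_i|\le d_i$, unit vectors $u_i$ supported on $I\cup J_1\cup\dots\cup J_{i-1}$, and unit vectors $u_i'$ supported on $J_i$. For all such choices simultaneously,*
$$\sum_{i=1}^L\frac{\langle Au_i',Au_i\rangle^2}{\|Au_i\|^2}\le\frac{1+\delta}K\sum_{i=1}^Ld_i .$$

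*Proof.* The number of sets of size at most $MK$ is at most $e^{Mm/2+o(m)}$. A net of fixed mesh for a sphere of dimension $O(k)$ has $e^{O(k)}=e^{o(m)}$ points.

For a fixed unit vector $u$, Bernstein's inequality gives
$$\mathbb P\big(|\|Au\|^2-1|>t\big)\le2e^{-cm\min(t,t^2)}.$$
A union bound over supports and $\frac14$-nets proves (i) and the upper bound in (ii).

For the lower bound, take $M_0$ from (i) with $\delta=\frac12$. Given a unit vector $u\in\Sigma_M$, form $\tilde u$ by deleting the entries in $I$ and the $\lfloor M_0K\rfloor$ largest others. For a small constant $\zeta$, the bounds already proved show that $\|\tilde u\|\le\zeta$ implies $\|Au\|\ge\frac14$.

Suppose instead that $\|\tilde u\|>\zeta$. The entries of $\tilde u$ are $O(K^{-1/2})$. By the Berry–Esseen theorem, for fixed $t$ and large $k$, each coordinate of $\sqrt mAu$ lies in $[-t,t]$ with probability at most $2t/\zeta$. If $\|Au\|\le t/2$, at least half the coordinates do so. This has probability at most $2^m(2t/\zeta)^{m/2}$. For small $t$, a union bound over supports and sufficiently fine nets completes (ii).

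For (iii), fix the sets and vectors. Put $\xi_i=\langle Au_i',Au_i\rangle/\|Au_i\|$, or $0$ if $Au_i=0$. The columns in $I\cup J_1\cup\dots\cup J_{i-1}$ determine $Au_i$ and $\xi_1,\dots,\xi_{i-1}$. Given those columns, $\sqrt m\,\xi_i$ is a linear combination of independent copies of $X$ whose squared coefficients sum to at most one. Hence its conditional moment generating function is at most $e^{t^2/2}$, and
$$\mathbb E\big[e^{\beta m\xi_i^2/2}\mid\text{those columns}\big]\le(1-\beta)^{-1/2}\qquad(0<\beta<1).$$
With $\eta=\sum_i d_i/K$, it follows that
$$\mathbb P\Big(\sum_i\xi_i^2>(1+\tfrac\delta2)\eta\Big)\le(1-\beta)^{-L/2}e^{-\beta(1+\delta/2)\eta m/2}.$$
Choose $\beta$ with $\beta(1+\delta/2)>1$. There are at most $e^{\eta m/2+o(m)}$ choices of sets and net points, so the bound holds w.h.p. for all of them. By (ii), each $\xi_i^2$ is Lipschitz in $(u_i,u_i')$ with a fixed constant. A sufficiently fine mesh therefore gives the claim. □

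*Proof of Theorem 2(a).* Put $v=\|h_I\|/\sqrt K$ and $\sigma=\|Ah\|/\sqrt K$. We may assume that $v>0$ and
$$G(h_{I^c})\le K\Psi(v). \tag{9}$$
Let $\delta$ be small, with $1/\delta$ an integer. We write $C$ for constants depending only on $g$ and $V$. We write $\omega$ for quantities depending only on $g,V,\delta$ that tend to zero with $\delta$. The proof uses finitely many instances of Lemma 2, chosen independently of $h$.

*Step 1: separating a head from a tail.* Let $\rho_1\ge\rho_2\ge\cdots$ be the magnitudes of the entries of $h_{I^c}$. By (9), $g(\rho_j)\le CKv^\gamma/j$. So for a large constant $M_1=M_1(\delta)\ge2$,
$$\rho_j\le\min(1,\delta v)\quad(j\ge M_1K),\qquad \sum_{j\ge M_1K}\rho_j\le C\delta^{1-\gamma}Kv . \tag{10}$$
The second estimate follows from $\rho_j\le C(\delta v)^{1-\gamma}g(\rho_j)$.

Since the harmonic series diverges, (10) gives a constant $M_2=M_2(\delta)$ such that some $j\in[M_1K,M_2K]$ has $j\rho_j\le\delta^2Kv$. Take $C_*=C_{2M_2}$ and $M_0=M_0(\delta)$ from Lemma 2, and set
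$$q=\lceil C_*^4/\delta^2\rceil,\qquad d=\lfloor\min(M_0,1)K/q\rfloor .$$
Round $j$ up to a multiple $N=Ld$ of $d$. Then
$$L>q,\qquad M_1K\le N\le2M_2K,\qquad N\rho_N\le2\delta^2Kv. \tag{11}$$
The $N$ largest entries of $h_{I^c}$ form $h_{\rm head}$, and the others form $h_{\rm tail}$.

*Step 2: the effect of one block.* Cut the head, in decreasing order, into blocks $h_1,\dots,h_L$ of size $d$. Define
$$b_i=\frac{\|h_i\|}{\sqrt d},\qquad r_i=A(h_I+h_1+\dots+h_i),\qquad v_i=\frac{\|r_i\|}{\sqrt K}.$$
Lemma 2(i) gives $v_q\ge(1-\delta)v$ and $\|Ah_i\|\ge(1-\delta)\|h_i\|$. The block norms are nonincreasing, so for $i>q$, Lemma 2(ii) gives
$$\|Ah_i\|\le\frac{C_*\|h_1+\dots+h_{i-1}\|}{\sqrt{i-1}}\le\frac{C_*^2}{\sqrt q}\|r_{i-1}\|\le\delta\|r_{i-1}\|.$$
Hence $v_i\ge(1-\delta)v_{i-1}$ for $i>q$.

Define $z_i\ge0$ by
$$|\langle Ah_i,r_{i-1}\rangle|=\sqrt{(1+\delta)z_i}\;d\,b_iv_{i-1},$$
with $z_i=0$ if $h_i=0$. Lemma 2(iii), applied to each initial segment of blocks, says that
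$$z_1+\dots+z_l\le l\qquad(1\le l\le L). \tag{12}$$

Suppose $i>q$ and $v_i<v_{i-1}$. Then $z_i>0$. Put $\beta_i=b_i/\sqrt{z_i}$ and $\theta=\sqrt{1+\delta}/(1-\delta)^2$. Expanding $\|r_i\|^2$ and using the definition of $\mu$, we get
$$\frac K2(v_{i-1}^2-v_i^2)\le(1-\delta)^2dz_i\Big(\beta_i\theta v_{i-1}-\frac{\beta_i^2}2\Big)\le dz_i\,g(\beta_i)\,\mu(\theta v_{i-1}).$$
By Lemma 1, $\mu(\theta v_{i-1})\le(1+\omega)\mu(v_i)$. Also $\Psi(v_{i-1})-\Psi(v_i)\le(v_{i-1}^2-v_i^2)/(2\mu(v_i))$. Therefore
$$K[\Psi(v_{i-1})-\Psi(v_i)]\le(1+\omega)\,d\,z_i\,g(b_i/\sqrt{z_i}). \tag{13}$$
This also holds when $v_i\ge v_{i-1}$, if we read the right side as zero for $z_i=0$.

*Step 3: summing over the head.* Inequality (12) allows late blocks to be unusually well aligned with the residual, provided earlier blocks were not. We show that this freedom does not help.

Let $\psi_i$ be the intercept of the right tangent to $g(\sqrt u)$ at $u=b_i^2$, with $\psi_i=0$ if $b_i=0$. By concavity, $0\le\psi_i\le g(b_i)$, and $\psi_i$ is nonincreasing in $i$. Evaluating the tangent at $b_i^2/z_i$ gives
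$$z_i\,g(b_i/\sqrt{z_i})\le g(b_i)+\psi_i(z_i-1),$$
which also holds when $z_i=0$. By (12), every partial sum $\sum_{q<i\le l}(z_i-1)$ is at most $q$. Summation by parts then gives
$$\sum_{i>q}\psi_i(z_i-1)\le q\psi_{q+1}\le q\,g(b_{q+1}).$$
On the other hand, every entry of block $i-1$ has magnitude at least $b_i$. So
$$\frac{G(h_{\rm head})}d\ge\sum_{i=2}^Lg(b_i)\ge(q-1)g(b_{q+1})+\sum_{i>q}g(b_i).$$
Together, these bounds show that
$$d\sum_{i>q}z_i\,g(b_i/\sqrt{z_i})\le\frac q{q-1}G(h_{\rm head}).$$
Sum (13) over $i>q$. Using (9) and $\Psi(v_q)\ge(1-\delta)\Psi(v)$, we obtain
$$(1-\omega)\Psi(v)\le\Psi(v_L)+G(h_{\rm head})/K. \tag{14}$$

*Step 4: the tail.* If a vector $f$ is cut in decreasing order into blocks $f_B$ of size $N'$, comparing each block with its predecessor gives
$$\sum_B\|f_B\|\le\sqrt{N'}\,\|f\|_\infty+\|f\|_1/\sqrt{N'}. \tag{15}$$
Apply this to $f=h_{\rm tail}$ with $N'=N/\delta$. Lemma 2(iii), with the head and one tail block as its two sets, gives
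$$|\langle Af_B,r_L\rangle|\le(1+\delta)\sqrt{N'/K}\,\|f_B\|\,\|r_L\|.$$
Now take the inner product of $r_L=Ah-Af$ with $r_L/\|r_L\|$. By (11) and (15),
$$v_L\le\sigma+4\delta v+(1+\delta)\|f\|_1/K .$$

The function $\Psi$ is subadditive, and $\Psi(4\delta v)\le\omega\Psi(v)$. If $\gamma<1$, then (10) gives $\Psi(\|f\|_1/K)\le\omega\Psi(v)$. If $\gamma=1$, the entries of $f$ are at most $\delta V$, so
$$\Psi(\|f\|_1/K)\le c_0\|f\|_1/K\le(1+\omega)G(f)/K.$$
In either case, using (9) again,
$$\Psi(v_L)\le\Psi(\sigma)+G(h_{\rm tail})/K+\omega\Psi(v).$$
Combine this with (14) and take $\delta$ small. □

*Proof of Theorem 2(b).* We may assume $v_0=\|h_I\|/\sqrt K>0$. Fix a small $\delta$. We first choose a deterministic schedule of coefficient sizes.

There is a constant $\beta\in(0,\delta]$ such that for every $v\in(0,V]$, some $b\in[\beta v,v]$ satisfies
$$bv-b^2/2\ge(1-\delta)\mu(v)g(b). \tag{16}$$
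Indeed, choose $\beta$ so that $g(b)/b^\gamma$ varies by a factor of at most $1+\delta/2$ on $(0,\beta V]$. Replacing any $b<\beta v$ by $\beta v$ then leaves the ratio in (6) at least $1-\delta$ times as large.

Given $v_{i-1}$, choose $b_i$ by (16) and set
$$v_i^2=(v_{i-1}-\delta b_i)^2+\delta b_i^2 .$$
Since $b_i\le v_{i-1}$,
$$\tfrac12(v_{i-1}^2-v_i^2)\ge\delta(1-\delta)(b_iv_{i-1}-b_i^2/2).$$
Because $b_i\ge\beta v_{i-1}$, each step contracts by a fixed factor. So $v_L\le\delta v_0$ for a constant $L$. By (16) and the monotonicity of $\mu$, we also have
$$\Psi(v_{i-1})-\Psi(v_i)\ge\delta(1-\delta)^2g(b_i). \tag{17}$$

Divide the columns outside $I$ into $L+1$ groups of size $n'\asymp n$, and start with $r_0=Ah_I$. At stage $i\le L$, select from group $i$ the $d=\lfloor\delta K\rfloor$ columns having the largest inner products with $r_{i-1}$. Give each the coefficient $-b_i$, and add their contribution to obtain $r_i$.

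Group $i$ is independent of $r_{i-1}$. The mean of the $d$ largest of $n'$ standard Gaussians is $(1+o(1))\sqrt{2\log(n'/d)}$ in probability. So the sum of the selected columns has component $(1+o(1))\delta\sqrt K$ along $r_{i-1}$. Its orthogonal component is Gaussian, is unaffected by the selection, and has squared norm $(1+o(1))\delta K$. By induction,
$$\|r_i\|=\sqrt K\,(v_i+o(v_0))$$
in probability. By (17), the total penalty of these stages is at most $(1-\delta)^{-2}K\Psi(v_0)$.

It remains to cancel $r_L$ exactly with the last group. For a fixed unit vector $u\in\mathbb R^m$, a column has inner product at least $1/(2\sqrt K)$ with $u$ with probability at least $(k/n)^{1/3}$, once $n/k$ is large. The expected number of such columns, divided by $m$, tends to infinity. By the Chernoff bound, w.h.p. there are at least $K$ of them for every $u$ in a net of the sphere of any fixed mesh.

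Let $z$ equal $1/(2C_1^2\sqrt K)$ on $\lfloor K\rfloor$ of these columns, with $C_1$ from Lemma 2(ii). Then $\|z\|\le1$ and $\|u-Az\|^2\le1-1/(8C_1^2)$. With a fine enough mesh, every $r\in\mathbb R^m$ therefore admits a $K$-sparse $z$ in the last group such that
$$\|z\|\le\|r\|,\qquad\|r-Az\|\le c\|r\|,$$
where $c<1$ is independent of $\delta$.

Iterating and summing the geometric series gives $z$ with
$$Az=-r_L,\qquad\|z\|\le C\|r_L\|,\qquad\|z\|_\gamma^\gamma\le CK^{1-\gamma/2}\|r_L\|^\gamma.$$
W.h.p. $\|r_L\|\le2\delta v_0\sqrt K$, so Lemma 1(ii) gives $G(z)\le C\delta^\gamma K\Psi(v_0)$. The groups are disjoint, so their penalties add. Taking $\delta$ small finishes the proof. □

*Proof of Theorem 1.* Lemma 1 gives $k_G(x)=O(k)$, and also $G(x)=O(k)$. Let $I=\operatorname{supp}x$ and $K=m/(2\log(n/k))$.

(a) We have $K\asymp k$, and $k_G(x)\le K/\theta$ for a constant $\theta>1$. Write $\theta^{-1/2}=1-2\varepsilon'$. For $z=x+h$ as in the statement, put $v=\|h_I\|/\sqrt K$ and $\sigma=\|Ah\|/\sqrt K\le1$. By (7) and Lemma 1(i),
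$$G(h_{I^c})\le G(x)-G(x+h_I)\le\min\{G(x),\,(1-2\varepsilon')K\Psi(v)\}. \tag{18}$$

Choose a constant $V$ with $(1-\varepsilon')\Psi(V)-\Psi(1)>G(x)/K$, and invoke Thm. 2(a) with $V$ and $\varepsilon'$. If $v>V$, applying it to $(V/v)h$ contradicts (18), since $g$ is nondecreasing. So $v\le V$. Applying it to $h$ now gives $\varepsilon'\Psi(v)\le\Psi(\sigma)$, and hence $v\le C\sigma$.

If $v=0$, then (18) gives $h=0$. Otherwise (9) holds, so (10) holds with any fixed $\delta$. Let $f$ consist of the entries of $h_{I^c}$ of rank at least $M_1K$. By (10), by (15) with $N'=\lfloor K\rfloor$, and by Lemma 2(ii),
$$\|f\|+\|Af\|\le Cv\sqrt K.$$
Since $h-f\in\Sigma_{M_1}$, we also have $\|h-f\|\le C(\|Ah\|+\|Af\|)$. Hence $\|h\|\le C\|Ah\|$. The case $Ah=0$ gives uniqueness.

(b) A competing solution remains one when rows are deleted. By adding rows if necessary, we may therefore assume that $K\ge\varepsilon k/4$ and $K+\varepsilon k/2\le k_G(x)$. Then $\theta K<k_G(x)$ for a constant $\theta>1$. By Lemma 1, some deterministic $h_I\ne0$ satisfies
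$$G(x)-G(x+h_I)>F_{\theta K}(\|h_I\|)\ge\sqrt\theta\,F_K(\|h_I\|).$$
The left side is $O(K)$ and $\Psi$ is unbounded, so $\|h_I\|=O(\sqrt K)$. By Thm. 2(b), w.h.p. $h_I$ extends to a null vector $h$ with $G(h_{I^c})\le\sqrt\theta F_K(\|h_I\|)$. Then $G(x+h)<G(x)$. □

*Proof of Theorem 3.* Put $w=k/k_G(x)=2/\kappa(a)$. Taking $h=-x$ in (7) gives
$$w\,g(a)\le\Psi(a\sqrt w). \tag{19}$$
Suppose that $g(b)\ge b\,g(a)/a$ on $[0,a]$. Then the left side of (7) is at most $kg(a)\min(1,\|h\|/\|x\|)$. Since $F_K$ is concave, it suffices to check (7) at $h=-x$. In this case (19) is an equality. It determines $w$, because $\Psi(a\sqrt w)/w$ is strictly decreasing in $w$.

(a) The condition just used holds for $s_p$, since (5) shows that its penalty is concave. It also holds for bounded $g$ once $a$ is large. Indeed, $g'(b)/b$ is nonincreasing, so
$$\tfrac38\,b\,g'(b)\le g(b)-g(b/2)\to0.$$
Thus $g(b)/b$ eventually decreases to zero, while it is bounded away from zero on bounded intervals.

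By (5), the penalty of $s_p$ has $g'(b)\sim(b/\lambda)^{p-1}$ as $b\to\infty$. The penalty of $s_{\rm SH}$ has an exponentially decaying derivative. There are therefore two cases.

First let $g(b)\sim cb^p$ with $0<p<1$. Bounded values of $b$ contribute only $O(v)$ to the supremum in (6), so $\Psi(v)\sim cB_pv^p$. Equality in (19) then gives $w\to1/c_p$.

Next let $g(b)\sim c(\log b)^\nu$ with $\nu\in\{0,1\}$. For each small $\eta>0$, values $b\le v^{1-\eta}$ contribute only $O(v^{2-\eta})$ to the supremum. Hence
$$\mu(v)\sim\frac{v^2}{2g(v)},\qquad \Psi(v)\sim\frac{2c}{\nu+1}(\log v)^{\nu+1}.$$
Substituting $w=(1\pm\eta)\frac2{\nu+1}\log a$ into (19) brackets the solution. So $w\sim\frac2{\nu+1}\log a$, which proves (a).

(b) We may assume $w\ge1$. By (5), $\lambda g'(b)\ge\lambda-b$, so $g(a)\ge\lambda/2$. Lemma 1 bounds $\Psi'(v)$ by $1$ on $(0,\lambda]$, by $2g(a)/v$ on $[\lambda,a]$, and by $2g(a)/a$ beyond $a$. Integrating these bounds in (19) gives
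$$w\le2\log(a/\lambda)+2\sqrt w,$$
which is the claim.

(c) Now $g$ is constant beyond $a$, so the bound $\Psi'(v)\le2g(a)/v$ holds for all $v\ge\lambda$. For $w\ge1$, (19) gives
$$w-\log w\le2+2\log(a/\lambda).$$
For $g_H$, direct calculation gives $\mu(v)=\max(v,v^2/\lambda)$, so $\Psi(v)=\lambda+\lambda\log(v/\lambda)$ for $v\ge\lambda$. Since $g_H$ is concave and $g_H(a)=\lambda/2$, its value of $w$ is the root exceeding $1$ of the corresponding equation. The function $w-\log w$ increases for $w\ge1$, so no shrinkage under consideration has a larger $w$. □
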